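# A Short Proof of the Random Projection Theorem for Joint Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

When several sensors observe one event governed by a few parameters, their concatenated outputs lie on a joint manifold. Davenport, Hegde, Duarte and Baraniuk base a data fusion scheme on the theorem that logarithmically many random projections preserve all distances on this manifold. We give a short, self-contained proof of that theorem. It uses one net on the manifold and one union bound, with no nets on tangent spaces, no comparison of different tangent spaces, and no chaining. The volume term suppressed in the original statement is made explicit, as it must be. We also show that their companion theorem, which bounds the condition number of the joint manifold by those of its components, is false, and we prove a corrected version.

## 1 Introduction

Suppose that $J$ sensors each record a signal in $\mathbb R^N$, and that all the signals depend on one $K$-dimensional parameter. Davenport, Hegde, Duarte and Baraniuk [1] model the concatenated signal as a point of a $K$-dimensional *joint manifold* $\mathcal M^*\subset\mathbb R^{JN}$. Their analysis culminates in a projection theorem [1, Theorem 4.1]: if $\mathcal M^*$ has condition number $1/\tau^*$, then a random subspace of dimension $O(K\log(JN/\tau^*)/\epsilon^2)$ preserves its Euclidean and geodesic distances up to distortion $\epsilon$. They obtain this from the embedding theorem of Baraniuk and Wakin [2], which contains all of the difficulty.

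In this paper we prove the projection theorem from the definition of the condition number. The only probabilistic input is the concentration of the length of one projected vector. We then examine the claim [1, Theorem 2.2] that a joint manifold is conditioned no worse than its worst component, which is used in [1] to express the number of measurements in terms of the individual sensors. That claim fails already for two unit circles, so it has no proof as stated. We supply the missing terms, and we show that a stronger bound holds for isometric components. The projection theorem is stated in terms of $\tau^*$ and is unaffected.

Earlier proofs of the embedding theorem treat long and short chords separately. Long chords are handled by a net on the manifold. Short chords are replaced by tangent vectors, which requires a second discretization, of the tangent spaces, and control of how those spaces vary. This is the plan of [2] and of Yap, Wakin and Rozell [3], the most elementary proofs we know. Clarkson [4], Eftekhari and Wakin [5], Dirksen [6], and Iwen, Schmidt and Tavakoli [7] combine it with chaining to remove the ambient dimension from the bound. Verma [8] gives a simplification for path lengths only.

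Here a short chord is instead stretched into a long one, so that the first net does all the work. The stretching device is not new. Fefferman, Mitter and Narayanan [9] use it to study the deterministic projection of a manifold onto the span of a net. Our contribution is to observe that it eliminates the second discretization from the random projection theorem, and that a net of radius $\tau^*/(JN)$ suffices for every $\epsilon$.

Section 2 gives the definitions and two standard lemmas, with proofs. Section 3 proves the projection theorem, and the proof is complete at the end of Section 3.1. Section 4 compares the joint manifold with its components, and Section 5 closes with a discussion.

## 2 Joint manifolds

Throughout, manifolds are smooth compact submanifolds of Euclidean space, of dimension $K\ge1$. As in [1], they are locally homeomorphic to $\mathbb R^K$, so they have no boundary. We write $\|\cdot\|$ for the Euclidean norm, $d_{\mathcal M}$ for geodesic distance, and $\omega_K$ for the volume of the unit ball of $\mathbb R^K$.

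**Definition 2.1** [1]**.** Given manifolds $\mathcal M_1,\dots,\mathcal M_J\subset\mathbb R^N$ and homeomorphisms $\psi_j:\mathcal M_1\to\mathcal M_j$, the **joint manifold** is
$$\mathcal M^*=\{(p,\psi_2(p),\dots,\psi_J(p)):p\in\mathcal M_1\}\subset\mathbb R^{JN}.$$

The projection theorem assumes that $\mathcal M^*$ is smooth and compact. Its proof will use no property of the components.

**Definition 2.2** [10]**.** A manifold $\mathcal M\subset\mathbb R^D$ has **condition number** $1/\tau$ if $\tau$ is the supremum of the radii $r$ for which $(p,\nu)\mapsto p+\nu$ embeds the bundle of normal vectors of length less than $r$.

For the rest of this section, $\mathcal M\subset\mathbb R^D$ has dimension $K$, volume $V$ and condition number $1/\tau$. The first lemma says that the manifold and its tangent planes stay quadratically close to each other. These estimates go back to Federer [11] and to Niyogi, Smale and Weinberger [10].

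**Lemma 2.1.** *Let $p,q\in\mathcal M$. Let $\nu$ be a unit normal vector and $v$ a tangent vector at $p$, and let $\gamma$ be a smooth curve in $\mathcal M$ with $\gamma(0)=p$. Then*
$$\langle\nu,q-p\rangle\le\frac{\|q-p\|^2}{2\tau},\tag{1}$$
$$\langle\nu,\ddot\gamma(0)\rangle\le\frac{\|\dot\gamma(0)\|^2}{\tau},\tag{2}$$
$$\|\exp_p(v)-p-v\|\le\frac{\|v\|^2}{2\tau}.\tag{3}$$

*Proof.* Let $0<r<\tau$, and let $b$ be a point of $\mathcal M$ nearest to $z=p+r\nu$. Then $z-b$ is normal at $b$ and has length at most $r$, so $b=p$ by Definition 2.2. Hence $\|q-p-r\nu\|^2\ge r^2$. Expanding and letting $r\to\tau$ gives (1).

For (2), put $q=\gamma(t)$ in (1), divide by $t^2$, and let $t\to0$.

The geodesic $t\mapsto\exp_p(tv)$ exists for all $t$ by compactness. It has speed $\|v\|$, and its acceleration is normal, hence of length at most $\|v\|^2/\tau$ by (2). Integrating twice gives (3). ∎

An *$\eta$-net* is a set $A\subset\mathcal M$ such that every point of $\mathcal M$ is within Euclidean distance $\eta$ of $A$. We bound its size by projecting onto a tangent plane, as in [10].

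**Lemma 2.2.** *For $0<\eta\le2\tau$ there is an $\eta$-net $A$ with*
$$|A|\le\frac{V}{\omega_K}\Big(\frac4\eta\Big)^K\le V\Big(\frac{2\sqrt K}{\eta}\Big)^K .$$

*Proof.* Fix $p\in\mathcal M$, and let $B$ be the closed ball of radius $\eta/2$ about $0$ in the tangent space $T_p$. For $v\in B$, let $f(v)$ be the orthogonal projection of $\exp_p(v)-p$ onto $T_p$. By (3), $\|f(v)-v\|\le\eta/4$.

If $w\in T_p$ and $\|w\|\le\eta/4$, then $v\mapsto w+v-f(v)$ maps $B$ into itself. By Brouwer's theorem it has a fixed point, so $w\in f(B)$. Projections do not increase volume, so the part of $\mathcal M$ within $\eta/2$ of $p$ has volume at least $\omega_K(\eta/4)^K$.

For points at mutual distances greater than $\eta$ these parts are disjoint, and a maximal set of such points is an $\eta$-net. This proves the first inequality. The second holds because the unit ball contains a cube of side $2/\sqrt K$. ∎

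## 3 Joint manifolds under random projection

Let $P$ be the orthogonal projection onto a uniformly random $M$-dimensional subspace of $\mathbb R^D$. With the usual normalization, set $\Phi=\sqrt{D/M}\,P$, so that $\|\Phi\|=\sqrt{D/M}\ge1$.

We use the following bound of Dasgupta and Gupta [12, Lemma 2.2]. For a fixed unit vector $x$, the probability that $\|\Phi x\|^2\le\beta$ (when $0<\beta<1$), or that $\|\Phi x\|^2\ge\beta$ (when $\beta>1$), is at most $\exp(M(1-\beta+\log\beta)/2)$. Taking $\beta=(1\pm t)^2$ and using $\log(1\pm t)\le\pm t$, we get, for every fixed $x\in\mathbb R^D$ and $t>0$,
$$\Pr\Big(\big|\|\Phi x\|-\|x\|\big|>t\|x\|\Big)\le2e^{-Mt^2/2}.\tag{4}$$

### 3.1 The projection theorem

A *unit chord* of a set is a vector $(q-p)/\|q-p\|$, where $p\ne q$ are points of the set. The next lemma, which uses the stretching device of [9], shows that one net approximates the directions of all chords, however short.

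**Lemma 3.1.** *Let $\mathcal M$ have condition number $1/\tau$, let $\delta>0$, and let $A$ be a $\delta^2\tau$-net. Every unit chord $u$ of $\mathcal M$ is within $3\delta$ of a vector $(a'-a)/L$ with $a,a'\in A$ and $L>0$.*

*Proof.* Write $u=(q-p)/\|q-p\|$ and set $L=\max(\|q-p\|,\delta\tau)$. We first find $b\in\mathcal M$ with
$$\|b-p-Lu\|\le\delta^2\tau .$$
If $L=\|q-p\|$, take $b=q$. Otherwise $\|q-p\|<L=\delta\tau$. By (1), the tangential part $v$ of $u$ at $p$ then satisfies $\|u-v\|\le\delta/2$. Take $b=\exp_p(Lv)$. By (3),
$$\|b-p-Lu\|\le\frac{L^2}{2\tau}+\frac{L\delta}{2}=\delta^2\tau .$$

Now choose $a,a'\in A$ within $\delta^2\tau$ of $p$ and $b$, respectively. Then $\|a'-a-Lu\|\le3\delta^2\tau\le3\delta L$. ∎

The theorem follows from a union bound over the pairs of net points.

**Theorem 3.1.** *Let $\mathcal M^*\subset\mathbb R^{JN}$ be a compact smooth joint manifold of dimension $K$, volume $V$ and condition number $1/\tau^*$. Let $0<\epsilon<1$, and suppose that*
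$$\frac{1000\,K}{\epsilon^2}\,\log\frac{JN\,V^{1/K}}{\tau^*}\le M\le JN .\tag{5}$$
*With probability at least $1-e^{-\epsilon^2M/16}$, all $p,q\in\mathcal M^*$ satisfy*
$$(1-\epsilon)\|p-q\|\le\|\Phi p-\Phi q\|\le(1+\epsilon)\|p-q\|,\tag{6}$$
$$(1-\epsilon)\,d_{\mathcal M^*}(p,q)\le d_{\Phi\mathcal M^*}(\Phi p,\Phi q)\le(1+\epsilon)\,d_{\mathcal M^*}(p,q).\tag{7}$$

*Proof.* Put $D=JN$ and $\Lambda=DV^{1/K}/\tau^*$, and note that $D>K\ge1$. Lemma 2.2 with $\eta=2\tau^*$ gives $V^{1/K}/\tau^*\ge1/\sqrt K$, so $\Lambda\ge\sqrt D\ge\sqrt2$. The same lemma provides a $(\tau^*/D)$-net $A$ with
$$|A|\le(2\sqrt K\Lambda)^K\le\Lambda^{4K}.$$

By (4), $\Phi$ preserves the length of every difference of two points of $A$ up to a factor $1\pm\epsilon/2$, except with probability at most
$$\Lambda^{8K}e^{-\epsilon^2M/8}\le e^{-\epsilon^2M/16}.$$
Suppose that it does, and let $u$ be a unit chord of $\mathcal M^*$. Lemma 3.1 with $\delta=1/\sqrt D$ gives a multiple $w$ of such a difference with $\|u-w\|\le3\delta$. Therefore
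$$
\begin{aligned}
\big|\|\Phi u\|-1\big|&\le\|\Phi(u-w)\|+\big|\|\Phi w\|-\|w\|\big|+\big|\|w\|-1\big|\\
&\le3\delta\|\Phi\|+\frac\epsilon2(1+3\delta)+3\delta\\
&\le\frac\epsilon2+9\delta\|\Phi\|=\frac\epsilon2+\frac9{\sqrt M}.
\end{aligned}
$$
Since $\epsilon^2M\ge1000\log\sqrt2>18^2$, this is at most $\epsilon$, which proves (6).

Unit tangent vectors are limits of unit chords, so they obey the same bound. Thus $\Phi$ is a diffeomorphism of $\mathcal M^*$ onto its image and changes the length of every curve by a factor in $[1-\epsilon,1+\epsilon]$. This proves (7). ∎

The number of measurements in (5) is a constant times $(K\log(JN/\tau^*)+\log V)/\epsilon^2$. The dependence on $V$ is explicit in [2] and is suppressed by the $O(\cdot)$ in [1].

This dependence cannot be dropped. Take $J=1$, and choose widely separated points $x_0=0,x_1,\dots,x_m$ in $\mathbb R^D$ such that every unit vector is within $1/(4\sqrt D)$ of some $x_i/\|x_i\|$. Pass a unit circle through each point. The union of the circles has $K=1$ and $\tau^*=1$. For any $M<D$, the kernel of $\Phi$ contains a unit vector, so $\Phi$ shrinks some chord by a factor of at least $4$.

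### 3.2 Removing the ambient dimension

Theorem 3.1 is all that [1] asserts. Lemma 3.1 also yields a dimension-free bound, of the form proved for subgaussian matrices in [6, 7], if it is applied at every scale in a standard chaining argument.

**Theorem 3.2.** *In the setting of Theorem 3.1, let*
$$E=K+\max\Big(0,\ \log\frac{V}{\omega_K(\tau^*)^K}\Big).$$
*There are absolute constants $C,c>0$ such that, if $CE/\epsilon^2\le M\le JN$ in place of (5), then (6) and (7) hold with probability at least $1-e^{-c\epsilon^2M}$.*

*Proof.* For $k\ge0$, take $\delta=2^{-k}/6$, and let $U_k$ be the set of unit chords of a $\delta^2\tau^*$-net from Lemma 2.2. Then $\log|U_k|\le10(k+1)E$. Normalizing the vector given by Lemma 3.1 shows that every unit chord $u$ of $\mathcal M^*$ is within $2^{-k}$ of some $u_k\in U_k$. Set $U_{-1}=\{0\}$ and $u_{-1}=0$.

Let $Q(x,y)=\langle\Phi x,\Phi y\rangle-\langle x,y\rangle$. For fixed nonzero $x$ and $y$, apply (4) to $x/\|x\|\pm y/\|y\|$ and polarize. This gives
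$$|Q(x,y)|\le(2t+t^2)\|x\|\|y\|$$
except with probability $4e^{-Mt^2/2}$. Put $s=\epsilon/72$. For each $k\ge0$, use this bound with $t=s\sqrt{k+1}$ on all pairs $(x,y)=(a-b,a+b)$ with $a\in U_k$ and $b\in U_{k-1}$. If $Ms^2\ge100E$, the total failure probability is at most
$$\sum_{k\ge0}4e^{(k+1)(20E-Ms^2/2)}\le e^{-Ms^2/4}.$$
Outside the failure event, every unit chord satisfies
$$\big|\|\Phi u\|^2-1\big|=\Big|\sum_{k\ge0}Q(u_k-u_{k-1},u_k+u_{k-1})\Big|\le\sum_{k\ge0}3s(k+1)\cdot(3\cdot2^{-k})\cdot2=\epsilon .$$
This implies (6), and (7) follows as before. ∎

## 4 Joint manifolds and their components

To state these bounds in terms of the sensors, one needs to compare $\tau^*$ with the numbers $\tau_j$ of the components. Theorem 2.2 of [1] asserts that $\tau^*\ge\min_j\tau_j$ whenever the $\psi_j$ are diffeomorphisms. In fact the components alone give no positive lower bound.

**Proposition 4.1.** *Let $\mathcal M_1=\mathcal M_2$ be the unit circle in $\mathbb C=\mathbb R^2$, so that $\tau_1=\tau_2=1$. For each integer $n\ge2$ there is a diffeomorphism $\psi_2$ for which $\tau^*\le\sqrt{8/n}$.*

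*Proof.* Let $\varphi(\theta)=\theta+n^{-3/2}\sin n\theta$. Since $\varphi'>0$, the map $\psi_2(e^{i\theta})=e^{i\varphi(\theta)}$ is a diffeomorphism. The joint manifold is the curve $\gamma(\theta)=(e^{i\theta},e^{i\varphi(\theta)})$.

At $\theta=\pi/(2n)$ we have $\varphi'=1$ and $\varphi''=-\sqrt n$. Writing $e_1=ie^{i\theta}$ and $e_2=ie^{i\varphi}$, we get
$$\dot\gamma=(e_1,e_2),\qquad\ddot\gamma=(-e^{i\theta},\,-e^{i\varphi}-\sqrt n\,e_2).$$
The unit vector $\nu=(e_1,-e_2)/\sqrt2$ is normal to the curve, and (2) gives $\sqrt{n/2}\le2/\tau^*$. ∎

The argument in [1] rests on the claim that each block of a normal vector to $\mathcal M^*$ is normal to its component. Both blocks of the vector $\nu$ above are tangent to their components.

To repair the bound, we use a characterization of $\tau$ due to Boissonnat, Lieutier and Wintraecken [13]. For $0\le c\le2r$, let
$$\alpha_r(c)=2r\arcsin\frac{c}{2r}$$
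be the length of the shorter arc over a chord of length $c$ in a circle of radius $r$. It increases with $c$, strictly decreases with $r$ when $c>0$, and is at most $\pi c/2$. We also use the standard fact that $\tau$ is the infimum of the distances to $\mathcal M$ from points having more than one nearest point in $\mathcal M$ [10, 11].

**Lemma 4.1** [13]**.** *Let $\mathcal M$ have condition number $1/\tau$, and let $r>0$. Then $\tau\ge r$ if and only if $d_{\mathcal M}(p,q)\le\alpha_r(\|p-q\|)$ for all $p,q\in\mathcal M$ with $\|p-q\|<2r$.*

*Proof.* Suppose that $\tau\ge r$ and $\|p-q\|<2r$. On $\mathcal M$, put $f(x)=\|x-p\|$ and $g=\alpha_r\circ f$. Where $0<f<2r$, (1) gives $\|\nabla f\|^2\ge1-f^2/(4r^2)$, and hence $\|\nabla g\|\ge1$.

Fix $\mu>1$. Minimize $\mu g(x)+d_{\mathcal M}(x,q)$ over the points $x$ in the connected component of $q$ with $f(x)\le f(q)$. At any $x\ne p$, a small step along $-\nabla g$ stays in this set and lowers the objective. So the minimizer is $p$, and $d_{\mathcal M}(p,q)\le\mu g(q)$. Now let $\mu\to1$.

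Conversely, if $\tau<r$, some point $z$ has two nearest points $p\ne q$ at a distance $s<r$. Radial projection onto the sphere of radius $s$ about $z$ does not lengthen curves in $\mathcal M$. Hence $d_{\mathcal M}(p,q)\ge\alpha_s(\|p-q\|)>\alpha_r(\|p-q\|)$. ∎

The corrected bound involves two quantities that describe how $\mathcal M^*$ sits in the product $\Pi=\mathcal M_1\times\dots\times\mathcal M_J$. Let $\lambda\ge1$ be the least constant such that
$$d_{\mathcal M^*}(p,q)\le\lambda\Big(\sum_jd_{\mathcal M_j}(p_j,q_j)^2\Big)^{1/2}\qquad\text{for all }p,q\in\mathcal M^*.$$
Let $H$ be the largest length of the part of $\ddot\gamma$ tangent to $\Pi$, over all unit-speed geodesics $\gamma$ of $\mathcal M^*$. Under the hypotheses below, both are finite by compactness.

**Theorem 4.1.** *Suppose that the components are connected and the $\psi_j$ are diffeomorphisms, and let $\tau_0=\min_j\tau_j$. Then*
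$$\frac1{\tau^*}\le\lambda\sqrt{H^2+\frac1{\tau_0^2}} .\tag{8}$$
*If the $\psi_j$ are Riemannian isometries, then*
$$\tau^*\ge\sqrt J\,\tau_0 .\tag{9}$$

*Proof.* Put $\kappa=(H^2+\tau_0^{-2})^{1/2}$ and $r=1/(\lambda\kappa)\le\tau_0$. Let $p,q\in\mathcal M^*$ with $c=\|p-q\|<2r$. Lemma 4.1 gives $d_{\mathcal M_j}(p_j,q_j)\le\frac\pi2\|p_j-q_j\|$ for each $j$. Hence $L=d_{\mathcal M^*}(p,q)\le\lambda\pi c/2<\pi/\kappa$.

Let $\gamma:[-L/2,L/2]\to\mathcal M^*$ be a unit-speed geodesic from $p$ to $q$. Applying (2) to each component gives
$$\|\ddot\gamma\|^2\le H^2+\sum_j\frac{\|\dot\gamma_j\|^4}{\tau_j^2}\le\kappa^2 .$$
So the angle between $\dot\gamma(t)$ and $\dot\gamma(0)$ is at most $\kappa|t|$, and
$$c\ge\langle q-p,\dot\gamma(0)\rangle\ge\int_{-L/2}^{L/2}\cos(\kappa t)\,dt=\frac2\kappa\sin\frac{\kappa L}2 .$$
Thus $L\le\alpha_{1/\kappa}(c)\le\alpha_r(c)$, and Lemma 4.1 yields (8).

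If the $\psi_j$ are isometries, all components of a curve in $\mathcal M^*$ have the same speed. Hence $d_{\mathcal M^*}(p,q)=\sqrt J\,d_{\mathcal M_j}(p_j,q_j)$ for every $j$. Given $c=\|p-q\|<2\sqrt J\tau_0$, choose $j$ with $\|p_j-q_j\|\le c/\sqrt J$. By Lemma 4.1,
$$d_{\mathcal M^*}(p,q)\le\sqrt J\,\alpha_{\tau_0}(c/\sqrt J)=\alpha_{\sqrt J\tau_0}(c),$$
and a second application of that lemma yields (9). ∎

When $\lambda=1$ and $H=0$, (8) is the inequality asserted in [1]. The bound (9) is attained by $J$ identical components joined by identity maps.

## 5 Discussion

The projection theorem follows from the Johnson–Lindenstrauss argument for a single finite subset of the manifold. Short chords need no discretization of their own, because each is nearly parallel to a long chord. This step extends a geodesic and so uses the absence of a boundary. Manifolds with boundary, which lie outside the statement in [1], are treated in [7].

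For general correspondences $\psi_j$, the condition number of the joint manifold depends on those maps as well as on the components. For isometric components, more is true than was claimed in [1]. If $V_1$ is their common volume, then $V=J^{K/2}V_1$, and (9) gives $V/(\tau^*)^K\le V_1/\tau_0^K$. By Theorem 3.2, a number of measurements independent of both $J$ and $N$ then suffices for the whole network.

## References

[1] M. A. Davenport, C. Hegde, M. F. Duarte and R. G. Baraniuk. A theoretical analysis of joint manifolds. arXiv:0901.0760, 2009.

[2] R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.* 9:51–77, 2009.

[3] H. L. Yap, M. B. Wakin and C. J. Rozell. Stable manifold embeddings with structured random matrices. arXiv:1209.3312.

[4] K. L. Clarkson. Tighter bounds for random projections of manifolds. *Proc. 24th Symposium on Computational Geometry*, 39–48, 2008.

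[5] A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. arXiv:1306.4748.

[6] S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. arXiv:1402.3973.

[7] M. A. Iwen, B. Schmidt and A. Tavakoli. On fast Johnson–Lindenstrauss embeddings of compact submanifolds of $\mathbb R^N$ with boundary. arXiv:2110.04193.

[8] N. Verma. A note on random projections for preserving paths on a manifold. Technical Report CS2011-0971, UC San Diego, 2011.

[9] C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29:983–1049, 2016. arXiv:1310.0425.

[10] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39:419–441, 2008.

[11] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93:418–491, 1959.

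[12] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22:60–65, 2003.

[13] J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3:29–58, 2019.
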